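# The extra cost of robust and user-level private mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator built from pooled data should protect its contributors and tolerate corrupted samples. Liu, Kong, Kakade and Oh showed that, for mean estimation, meeting both requirements takes essentially no more data than meeting each separately. In their model a contributor holds one sample. We determine how far this conclusion extends when each of $n$ users holds $m$ samples, privacy covers a user's whole batch, and an $\alpha$ fraction of the samples is corrupted. We find the minimax error for sub-Gaussian and covariance bounded distributions on $\mathbb R^d$, up to logarithmic factors. The conclusion holds until a single batch suffices for the non-private problem, and fails beyond that point. With large batches, $(\varepsilon,\delta)$-privacy alone needs $O(\log(1/\delta)/\varepsilon)$ users and robustness alone needs one, but together they need $\widetilde\Theta(\sqrt d/\varepsilon)$. The lower bounds allow a trusted curator, unlimited computation and arbitrarily many samples per user.

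## 1 Introduction

In federated analysis, a participant such as a phone or a hospital contributes many samples, and the privacy promise is meant to cover all of them. Corruption is spread differently. Faulty measurements and poisoned entries may affect a small part of every participant's data.

Liu, Kong, Kakade and Oh [LKKO21] studied differential privacy (DP) and robustness together, with one sample per participant. Up to logarithmic factors, their exponential-time mean estimator tolerates corruption at the sample size that privacy already requires. Later work obtained such guarantees in polynomial time [HKM22, HKMN23], so little room remains in that model.

For participants with many samples, there is reason to hope for more. Without corruption, $O(\log(1/\delta)/\varepsilon)$ users suffice for any accuracy in any dimension, provided their batches are large [EMN22, GKM21]. This remains true when 49% of the users are entirely malicious [EMN22]. We ask whether robustness is still free when the corruption is spread over the samples.

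**Sub-Gaussian distributions.** The minimax error contains a term that is absent when either requirement is dropped.

**Theorem 1** (Informal Theorems 3 and 5). *For sub-Gaussian distributions with identity covariance, the minimax error under $\alpha$-corruption and user-level $(\varepsilon,\delta)$-DP is*
$$\widetilde\Theta\Big(\alpha+\sqrt{\frac d{nm}}+\frac{d}{n\varepsilon\sqrt m}+\frac{\alpha\sqrt d}{n\varepsilon}\Big).$$

The last term does not decrease with $m$. Table 1 gives the resulting numbers of users. At $m=1$ we recover the near-optimal sample size of [LKKO21]. Their conclusion extends to $m\approx d/\alpha^2$ and no further.

| Requirement | Number of users |
|---|---|
| user-level DP [LSA+21, EMN22] | $\frac d{\alpha^2m}+\frac d{\alpha\varepsilon\sqrt m}+\frac1\varepsilon$ |
| $\alpha$-corruption [DHL19] | $\frac d{\alpha^2m}+1$ |
| both (this paper) | $\frac d{\alpha^2m}+\frac d{\alpha\varepsilon\sqrt m}+\frac{\sqrt d}\varepsilon$ |

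*Table 1: Users needed for error $\widetilde O(\alpha)$ on sub-Gaussian data, up to logarithmic factors.*

**Heavy-tailed distributions.** Under a covariance bound alone, the unavoidable error $\sqrt\alpha$ is multiplied by the same factor $\sqrt d/(n\varepsilon)$. Proving this takes a different construction. The transition now occurs at $m\approx d/\alpha$.

**Theorem 2** (Informal Theorems 4 and 5). *For distributions with covariance at most $\mathbf I$, the minimax error under $\alpha$-corruption and user-level $(\varepsilon,\delta)$-DP is*
$$\widetilde\Theta\Big(\sqrt\alpha+\sqrt{\frac d{nm\varepsilon}}+\frac{d}{n\varepsilon\sqrt m}+\frac{\sqrt{\alpha d}}{n\varepsilon}\Big).$$

| Requirement | Number of users |
|---|---|
| user-level DP [AKM+24, Low26] | $\frac d{\alpha\varepsilon m}+\frac d{\varepsilon\sqrt{\alpha m}}+\frac1\varepsilon$ |
| $\alpha$-corruption [DHL19] | $\frac d{\alpha m}+1$ |
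| both (this paper) | $\frac d{\alpha\varepsilon m}+\frac d{\varepsilon\sqrt{\alpha m}}+\frac{\sqrt d}\varepsilon$ |

*Table 2: Users needed for error $\widetilde O(\sqrt\alpha)$ on covariance bounded data, up to logarithmic factors.*

### 1.1 Technical contributions

Large clean batches all look alike, which leaves a private estimator little to hide. Our adversaries use corruption to give each user a fingerprint. For Gaussians, a small random shift per user is enough, and standard tracing arguments apply.

For heavy tails, the adversary erases a few atoms of a discrete distribution from each batch. The estimator can see which atoms are disputed and can treat them differently from the rest. We handle this by using privacy to control the entire law of its correlation with an atom. The resulting bound loses no logarithmic factor and holds at every error level.

To show that there is no further cost, we need a filter that works across users, since a batch with $m\ll d$ samples is too small to expose its own outliers. We define the filter weights by an entropy-regularized concave program. Replacing a whole batch then moves the filtered mean by about $\sqrt{d/m}/n$, plus a term proportional to the current error.

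### 1.2 Preliminary on user-level differential privacy

A dataset consists of $n$ batches of $m$ points in $\mathbb R^d$. The distance between two datasets is the number of batches in which they differ. Datasets at distance at most one are *neighbors*.

**Definition 1.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P(\mathcal M(S)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in A)+\delta$ for all neighbors $S,S'$ and all events $A$.

We use the following form of propose-test-release [DL09], proved in Appendix D.1.

**Lemma 1.2.** *Let $F$ map datasets to $\mathbb R^d$. Let $\Delta>0$, $\varepsilon'\le1$, $\delta'\le0.01$ and $T=\lceil4\log(1/\delta')/\varepsilon'\rceil$. There is an $(\varepsilon',\delta')$-DP mechanism $\mathrm{PTR}(F,\Delta)$ with the following guarantee. Suppose $\|F(S')-F(S'')\|\le\Delta$ for all neighbors $S',S''$ within distance $T+1$ of $S$. Then, with probability at least $1-\delta'$, its output on $S$ is within $C\Delta T\sqrt d$ of $F(S)$.*

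### 1.3 Problem formulation

Let $N=nm$. The clean dataset consists of $N$ i.i.d. samples from a distribution with arbitrary mean $\mu\in\mathbb R^d$. An adversary who sees the dataset may replace up to $\alpha N$ samples. We consider the two distribution classes of [LKKO21].

**Assumption 1.** The covariance is $\mathbf I$, and $\mathbb E\,e^{\langle v,x-\mu\rangle}\le e^{\|v\|^2/2}$ for every $v$.

**Assumption 2.** The covariance is at most $\mathbf I$.

An estimator *has error $\gamma$* if $\|\hat\mu-\mu\|\le\gamma$ with probability at least $0.9$, for every distribution in the class and every adversary. Let $\mathcal E_1$ and $\mathcal E_2$ be the infimum errors of $(\varepsilon,\delta)$-DP estimators under the two assumptions. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\frac{\varepsilon^2}{100d^2},\qquad 0\le\alpha<\tfrac12 .$$

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{avg}$ for an average over a set of points. The letters $c,C$ denote positive universal constants. Tildes hide polylogarithmic factors in $d$, $N$ and $1/\delta$.

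**Outline.** Section 2 presents the lower bounds and Section 3 the estimator. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Lower bounds: corruption as a fingerprint

### 2.1 Background on tracing

A tracing argument bounds a correlation from above using privacy and from below using accuracy [BUV14, DSS+15, KLSU19, Nar23]. The next two lemmas are versions of these standard steps.

**Lemma 2.1** (Privacy). *Let $X_1,\dots,X_K$ be conditionally independent given $\omega$. Suppose the dataset is a function of $(\omega,X_1,\dots,X_K)$, and changing one $X_i$ changes at most one batch. Let $U$ be the output of an $(\varepsilon,\delta)$-DP mechanism. Suppose $\mathbb E[\Phi(\omega,X_i,u)\mid\omega]=0$ for every fixed $u$. Then*
$$\mathbb E\,\Phi(\omega,X_i,U)\le2\varepsilon\,\mathbb E|\Phi(\omega,X_i',U)|+2\delta\,\mathbb E\sup_u|\Phi(\omega,X_i,u)|,$$
*where $X_i'$ is a fresh copy of $X_i$ given $\omega$.*

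**Lemma 2.2** (Accuracy). *Let $\theta\sim\mathcal N(0,(100r)^2\mathbf I/d)$, and let $z_a=\theta+\sigma g_a$ for $a\in[K]$, with independent standard Gaussian vectors $g_a$. Suppose $\hat\theta$ is conditionally independent of $\theta$ given $(z_a)$, and $\mathbb P(\|\hat\theta-\theta\|\le r)\ge0.86$. Then $U=\hat\theta/\|\hat\theta\|$ satisfies*
$$\sum_a\mathbb E\langle U,g_a\rangle\ge\frac{\sigma d}{5000\,r}.$$

If $\hat\theta$ is zero or the estimator refuses to answer, we take $U$ to be a fixed unit vector.

### 2.2 Sub-Gaussian distributions

By changing an $\alpha$ fraction of a Gaussian batch, the adversary can shift its distribution by a vector of length $\Theta(\alpha)$. Independent shifts keep the batch means apart however large $m$ is. Appendix B.2 turns this into the following bound.

**Theorem 3.** *For all $n,m,d$, even if the clean distribution is known to be Gaussian,*
$$\mathcal E_1\ge c\Big(\alpha+\sqrt{\frac dN}+\frac d{n\varepsilon\sqrt m}+\frac{\alpha\sqrt d}{n\varepsilon}\Big).$$

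### 2.3 Covariance bounded distributions

**Novelty.** The usual way to move a heavy-tailed mean by $\sqrt\alpha$ is to plant a distant cluster of mass $\alpha$. Such a cluster is useless as a fingerprint, because the curator can discard any cluster that only one user holds. We instead let the number of users holding an atom range from $0$ to $n$, and place these disputed atoms among many undisputed ones. This adapts the padded codes of [PTU24] and uses the arcsine prior of [Tar08].

**Construction.** The parameters are $r,\lambda>0$ and $p,\beta\in(0,1]$.

1. Draw $\theta\sim\mathcal N(0,(100r)^2\mathbf I/d)$. Set $z_a=\theta+g_a$ for $a\in[d]$, with independent standard Gaussian $g_a$.
2. The clean distribution $P$ puts mass $p/d$ on each $\lambda z_a$ and mass $1-p$ on $0$.
3. Each atom is independently *disputed* with probability $\beta$. Draw $\phi_a$ uniformly from $[0,\pi/2]$ if $a$ is disputed, and set $\phi_a=\pi/2$ otherwise. Let $q_a=\sin^2\phi_a$.
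4. Draw independent bits $b_{ia}\sim\mathrm{Ber}(q_a)$. User $i$ draws $m$ samples from $P$. Each sample equal to $\lambda z_a$ is replaced by $0$ if $b_{ia}=0$.

**Analysis.** Given the atoms, a large batch reveals little beyond its bits, and most atoms are held by everyone. Nevertheless, protecting the bits limits the correlation with all of the atoms.

**Lemma 2.3.** *In this construction, any unit vector $U$ output by an $(\varepsilon,\delta)$-DP mechanism satisfies*
$$\sum_{a=1}^d\mathbb E\langle U,g_a\rangle\le24\pi\,n\varepsilon\sqrt{d/\beta}.$$

Comparing this with Lemma 2.2 gives our main lower bound. The proofs are in Appendices B.3 and B.4.

**Theorem 4.** *For all $n,m,d$,*
$$\mathcal E_2\ge c\Big(\sqrt\alpha+\sqrt{\frac d{N\varepsilon}}+\frac d{n\varepsilon\sqrt m}+\frac{\sqrt{\alpha d}}{n\varepsilon}\Big).$$

## 3 An estimator with near-optimal error

### 3.1 A filter with small user-level sensitivity

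**Novelty.** The PRIME algorithm of [LKKO21] releases noisy covariance matrices and builds its outlier scores from them. We use scores of the same form, due to [DHL19], but take a fixed point and release only the filtered mean. Regularization makes the fixed point stable.

**Definition 3.1.** Fix $B\ge1$. A set $G$ of $k$ vectors is *$\kappa$-regular* if
$$\big\|\operatorname{avg}_Gyy^\top-\mathbf I\big\|\le\kappa
\quad\text{and}\quad
\Big\|\frac1k\sum_{y\in J}yy^\top\Big\|\le\kappa+\frac B2\cdot\frac{|J|}k\ \text{ for all }J\subseteq G.$$

**Algorithm.** Given $\eta>0$, set
$$\tau=\frac{\eta B}{\log(ed)},\qquad w(t)=\min\{1,e^{1-t/B}\},\qquad \psi(t)=\int_0^tw(s)\,ds.$$
For $S=(y_a)_{a\in[N]}$, let $Y$ be the unique maximizer of
$$\frac1N\sum_a\psi(y_a^\top Yy_a)-\tau\operatorname{Tr}(Y\log Y)
\qquad\text{over }Y\succeq0,\ \operatorname{Tr}Y=1. \tag{1}$$
The weights are $w_a=w(y_a^\top Yy_a)$, and the output is $f(S)=\frac1N\sum_aw_ay_a$.

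**Analysis.** Call $S$ *$\eta$-valid* if it differs from a $\kappa$-regular set in at most $\alpha'N$ points, where $\alpha'+\kappa/B\le\eta$. Appendix C proves the next two lemmas.

**Lemma 3.2** (Accuracy). *Let $S$ be $\eta$-valid, with regular set $G$. Then:*

1. *At most $2\eta N$ weights are smaller than one.*
2. *If $|J|\le4\eta N$, then $\|\frac1N\sum_{a\in J}w_ay_ay_a^\top\|\le8\eta B$.*
3. *$\|f(S)-\operatorname{avg}_Gy\|\le5\eta\sqrt B$.*

**Lemma 3.3** (Sensitivity). *Let $S,S'$ be $\eta$-valid neighbors. Suppose both versions of the differing batch are $\kappa_1$-regular and have means of norm at most $\rho$. Let $s=\min\{\kappa_1/\sqrt B,\sqrt{\kappa_1}\}$. If $n\tau\ge2\kappa_1$, then*
$$\|f(S)-f(S')\|\le\frac{2\rho+21s\sqrt{\log(ed)}}n.$$

### 3.2 The private estimator

The estimator has two stages, specified in Appendix D.

1. Each batch produces a robust estimate, and these estimates are privately averaged using weights as in [TCK+22]. This is already near-optimal when $n\varepsilon=\widetilde O(\sqrt d)$.
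2. With more users, we halve the error repeatedly, as in [BDKU20]. Each step centers the data at the current estimate, replaces every batch by a nearest regular batch, and releases $f$ through Lemma 1.2.

For heavy tails, we first average samples in buckets, which reduces the problem to a constant corruption rate.

**Theorem 5.** *If $\alpha\le c$ and $n\ge C\log(1/\delta)/\varepsilon$, then*
$$\mathcal E_1=\widetilde O\Big(\alpha+\sqrt{\frac dN}+\frac d{n\varepsilon\sqrt m}+\frac{\alpha\sqrt d}{n\varepsilon}\Big),\qquad
\mathcal E_2=\widetilde O\Big(\sqrt\alpha+\sqrt{\frac d{N\varepsilon}}+\frac d{n\varepsilon\sqrt m}+\frac{\sqrt{\alpha d}}{n\varepsilon}\Big).$$

Order $\log(1/\delta)/\varepsilon$ users are necessary for any finite error, even without corruption [EMN22, Lemma 9].

**Run-time.** The nearest-batch searches and the test in Lemma 1.2 are not efficient as written. Theorem 5 is a statistical guarantee.

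## 4 Conclusion

Robustness adds no cost to private mean estimation, beyond logarithmic factors, as long as no single user has enough data to reach the target accuracy alone. Past that point, larger batches continue to help the non-robust estimator, while the robust estimator still needs about $\sqrt d/\varepsilon$ users. The rates in Theorems 1 and 2 show that this is the only polynomial extra cost.

Three questions remain open: the exact logarithmic factors, a polynomial-time estimator covering all batch sizes, and the rate under a $k$-th moment bound with $2<k<\infty$.

# Appendix

## A Related work

**Private and robust estimation.** General conversions from robust to private estimators appear in [HKMN23, AUZ23]. They measure corruption and privacy in the same unit. Interaction terms are known when the server is untrusted and participants can manipulate privatized messages [CSU21, AGG+23]. Our curator is trusted and sees all the raw data.

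**User-level privacy.** Rates without corruption are studied in [LSA+21, EMN22, AKM+24, Low26], and heterogeneous users in [CFMT22]. The estimators of [EMN22, KMM+26] tolerate corruption of whole users. Ng, Berrett and Yu [NBY26] study batch contamination under federated DP. In each of Theorems 3 and 4, the first three terms are known and the fourth is our contribution. We include short proofs of the known privacy terms so that all bounds hold under the same hypotheses.

**Techniques.** The closest lower bounds are those for privately locating points that lie in an unknown ball [EMN22, PTU24]. Our Gaussian instance shows that corruption creates this difficulty even when all users sample from one distribution. The padded codes of [PTU24] also give a bound of order $\sqrt{\alpha d}$, up to logarithms, for mechanisms that recover most unanimous columns of a binary matrix. An estimator with large error need not recover any of our atoms, so Lemma 2.3 works with small, unbounded correlations instead.

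Regularizing a convex program to stabilize a robust estimator is an idea of [KMV22]. Lemma 3.3 uses matrix entropy to control the replacement of a whole batch. Bucketing before filtering is standard; see [DL19].

## B Proofs of the lower bounds

Our adversaries change at most $\alpha N/100$ samples in expectation. By Markov's inequality they exceed their budget with probability at most $0.01$. We analyze the dataset produced without enforcing the budget and add $0.01$ to the estimator's failure probability.

### B.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $U'$ be the output when $X_i$ is replaced by $X_i'$. Condition on $\omega$, all the $X_j$, and $X_i'$. Write $\Phi(u)=\Phi(\omega,X_i,u)$ and $b=\sup_u|\Phi(u)|$. Integrating the privacy inequality over level sets gives
$$\mathbb E\Phi_+(U)\le e^\varepsilon\mathbb E\Phi_+(U')+\delta b,\qquad
\mathbb E\Phi_-(U)\ge e^{-\varepsilon}\mathbb E\Phi_-(U')-\delta b.$$
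Hence $\mathbb E\Phi(U)\le\mathbb E\Phi(U')+2\varepsilon\mathbb E|\Phi(U')|+2\delta b$.

Now remove the conditioning. The first term on the right vanishes because $X_i$ and $U'$ are independent given $\omega$. For the second, $(\omega,X_i,U')$ has the same law as $(\omega,X_i',U)$. ∎

*Proof of Lemma 2.2.* Put $v=(100r)^2/d$ and $W=\sum_ag_a-\sigma\theta/v$. The vector $W$ is centered, jointly Gaussian with $(z_a)$, and uncorrelated with every $z_a$. Thus $\mathbb E[W\mid(z_a)]=0$. Since $W$ is a function of $\theta$ and $(z_a)$, conditional independence gives $\mathbb E\langle U,W\rangle=0$. Therefore
$$\sum_a\mathbb E\langle U,g_a\rangle=\frac\sigma v\,\mathbb E\langle U,\theta\rangle.$$

If $\|\hat\theta-\theta\|\le r$, then $\langle U,\theta\rangle\ge\|\theta\|-2r$. Otherwise $\langle U,\theta\rangle\ge-\|\theta\|$. Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=100r\sqrt{2/\pi}$. Applying Cauchy–Schwarz on the failure event,
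$$\mathbb E\langle U,\theta\rangle\ge100r\sqrt{2/\pi}-2r-200r\sqrt{0.14}\ge2r.\qquad∎$$

### B.2 Proof of Theorem 3

Consider a private estimator with error $\gamma$. The bound $\gamma\ge c\sqrt{d/N}$ is the classical rate for a Gaussian mean.

The total variation distance between $\mathcal N(\mu,\mathbf I)$ and $\mathcal N(\mu+\xi,\mathbf I)$ is at most $\|\xi\|/2$. By maximal coupling, the adversary can turn a sample from the first into a sample from the second, changing it with at most that probability. A common shift of length $\alpha/50$ gives $\gamma\ge\alpha/100$.

For the other two terms, draw $\mu=\theta$ as in Lemma 2.2, with $r=\gamma$. Shift user $i$ by an independent $\xi_i\sim\mathcal N(0,(\alpha/50)^2\mathbf I/d)$. The expected fraction of changed samples is at most $\alpha/100$. The batch means are
$$z_i=\theta+\sigma g_i,\qquad\sigma^2=\frac{(\alpha/50)^2}d+\frac1m,$$
with independent standard Gaussian $g_i$. The deviations of the samples from their batch means are independent of $\theta$ and $(z_i)$. So Lemma 2.2 applies to $\hat\theta=\hat\mu$.

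Apply Lemma 2.1 with $\omega=\theta$, with $X_i$ the $i$-th batch, and with $\Phi=\langle u,g_i\rangle$. It gives $\mathbb E\langle U,g_i\rangle\le2\varepsilon+2\delta\sqrt d\le4\varepsilon$. Thus $\sigma d/(5000\gamma)\le4n\varepsilon$, which yields both terms. ∎

### B.3 Proof of Lemma 2.3

Let $Z_a=\langle U,g_a\rangle$, and let $\nu_\phi$ be its law given $\phi_a=\phi$. By symmetry this law does not depend on $a$. Define
$$\bar\nu=\frac2\pi\int_0^{\pi/2}\nu_\phi\,d\phi,\qquad
\nu=(1-\beta)\nu_{\pi/2}+\beta\bar\nu,\qquad
\xi=\frac{2\pi n\varepsilon}{\sqrt{\beta d}}.$$
Thus $\bar\nu$ is the law for a disputed atom, and $\nu$ is the unconditional law. Write $\nu(h)=\int h(z)\,d\nu(z)$. We must show that $\nu(z)\le12\xi$.

**Step 1: two facts that do not use privacy.** If $\phi_a=0$, no user holds atom $a$, and $U$ is independent of $g_a$. Hence $\nu_0=\mathcal N(0,1)$.

Let $\Gamma$ be the $d\times d$ matrix with rows $g_a$. The standard bounds $\mathbb E\|\Gamma\|\le2\sqrt d$ [Ver18] and $\operatorname{Var}\|\Gamma\|\le1$ (the Gaussian Poincaré inequality) give $\mathbb E\|\Gamma\|^2\le5d$. Consequently
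$$\nu(z^2)=\frac1d\,\mathbb E\|\Gamma U\|^2\le5. \tag{2}$$

**Step 2: tracing with an arbitrary test function.** Fix $t\in[0,\pi/2]$ and a measurable $h$ with $|h(z)|\le1+|z|$. For a disputed atom, put
$$\chi_{ia}=\frac{b_{ia}-q_a}{\sqrt{q_a(1-q_a)}}.$$
Conditioning on the column $(b_{ia})_{i\in[n]}$ expresses $\nu_\phi(h)$ as a polynomial in $q=\sin^2\phi$. Differentiating, with $dq/d\phi=2\sqrt{q(1-q)}$, gives
$$\frac d{d\phi}\nu_\phi(h)=2\,\mathbb E\Big[h(Z_a)\sum_i\chi_{ia}\ \Big|\ \phi_a=\phi\Big]. \tag{3}$$

Let $\omega$ consist of $\theta$, the $g_a$, the disputed set and the angles. Let $X_i$ consist of user $i$'s bits and sampling randomness. Define
$$\Phi(\omega,X_i,u)=\sum_{a\text{ disputed},\ \phi_a\le t}h(\langle u,g_a\rangle)\,\chi_{ia}.$$
Integrating (3),
$$\sum_i\mathbb E\,\Phi(\omega,X_i,U)=\frac{\beta d}\pi\big(\nu_t(h)-\nu_0(h)\big).$$
Given $\omega$, the $\chi_{ia}$ are independent with mean zero and variance one. Hence
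$$\mathbb E\,\Phi(\omega,X_i',U)^2\le\beta d\,\bar\nu(h^2),\qquad
\mathbb E\sup_{\|u\|=1}|\Phi(\omega,X_i,u)|\le\beta d\,(1+\sqrt d).$$
Lemma 2.1 now gives $\nu_t(h)-\nu_0(h)\le\xi\sqrt{\bar\nu(h^2)}+4\pi n\delta\sqrt d$.

Our assumption on $\delta$ makes the last term at most $\min\{\xi,\xi^2\}$. Both $\nu$ and $\bar\nu$ are mixtures of the laws $\nu_t$, so
$$\max\{\nu(h),\bar\nu(h)\}\le\nu_0(h)+\xi\sqrt{\bar\nu(h^2)}+\min\{\xi,\xi^2\}. \tag{4}$$

**Step 3: handling the disputed atoms.** Taking $h(z)=z$ in (4) would lose a factor $\beta^{-1/2}$, because (2) only gives $\bar\nu(z^2)\le5/\beta$. Instead, use the Hahn decomposition to choose a set $A$ such that $\bar\nu\ge2\nu_0$ on $A$ and $\bar\nu\le2\nu_0$ on its complement.

With $h=\mathbf 1_A$, inequality (4) gives $\bar\nu(A)/2\le\xi\sqrt{\bar\nu(A)}+\xi^2$. Solving this and applying (4) once more,
$$\bar\nu(A)\le9\xi^2,\qquad\nu_0(A)\le4.5\,\xi^2,\qquad\nu(A)\le(4.5+3+1)\xi^2\le9\xi^2.$$

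Next take $h(z)=z\mathbf 1_{A^c}(z)$. Then $\bar\nu(h^2)\le2\nu_0(z^2)=2$. Also $\nu_0(h)=-\nu_0(z\mathbf 1_A)\le\sqrt{4.5}\,\xi$ by Cauchy–Schwarz. So (4) gives
$$\nu(z\mathbf 1_{A^c})\le(\sqrt{4.5}+\sqrt2+1)\,\xi.$$
Finally, (2) gives $\nu(z\mathbf 1_A)\le\sqrt{5\,\nu(A)}\le3\sqrt5\,\xi$. The two bounds sum to less than $12\xi$. ∎

### B.4 Proof of Theorem 4

Consider a private estimator with error $\gamma$. The term $d/(n\varepsilon\sqrt m)$ follows from Theorem 3. Fix $c_0=10^{-5}$.

**The term $\sqrt\alpha$.** For $\alpha>0$, put $a=\alpha/100$. The distribution with mass $a$ at $e_1/\sqrt a$ and the rest at $0$ satisfies Assumption 2. The adversary can make its samples identical to those of the point mass at $0$. Hence $\gamma\ge\sqrt\alpha/20$.

**The interaction term.** Assume $\alpha>0$, and let $\bar\gamma=\max\{\gamma,\sqrt\alpha\}\le20\gamma$. Use the construction of Section 2.3 with
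$$p=\min\{1,\bar\gamma^2/c_0^2\},\qquad
\lambda=\frac{c_0}{\sqrt p},\qquad
\beta=\frac\alpha{50p},\qquad
r=10+\frac{\bar\gamma}{c_0\sqrt p}.$$
Since $p\ge\alpha$, we have $\beta\le1$. The expected fraction of erased samples is $p\beta/2=\alpha/100$.

Write $\bar g=\frac1d\sum_ag_a$. The mean of $P$ is $c_0\sqrt p\,(\theta+\bar g)$, and
$$\|\operatorname{Cov}(P)\|\le c_0^2\Big(\frac{\|\Gamma\|^2}d+(1-p)\|\theta+\bar g\|^2\Big).$$
By Markov's inequality, each of the events
$$\|\Gamma\|^2\le500d,\qquad\|\bar g\|\le10,\qquad\|\theta\|\le1000r$$
has probability at least $0.99$. Either $p=1$ or $r=11$. In both cases, $P$ satisfies Assumption 2 on these events.

It follows that $\hat\theta=\hat\mu/(c_0\sqrt p)$ is within $r$ of $\theta$ with probability at least $0.9-0.03-0.01=0.86$. The dataset depends on $\theta$ only through the atoms. Lemmas 2.2 and 2.3 therefore give
$$\frac d{5000\,r}\le24\pi\,n\varepsilon\sqrt{\frac{50pd}\alpha}.$$
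Thus $r\sqrt p\ge c\sqrt{\alpha d}/(n\varepsilon)$. Since $r\sqrt p\le11\bar\gamma/c_0$, the claimed bound follows.

**The term $\sqrt{d/(N\varepsilon)}$.** No corruption is needed. Let $p=\min\{1,\gamma^2/c_0^2\}$ and $r=\gamma/(c_0\sqrt p)\ge1$, and draw $\theta$ as in Lemma 2.2. For $a\in[N]$, let sample $a$ be $b_a\,c_0(\theta+g_a)/\sqrt p$, with independent $b_a\sim\mathrm{Ber}(p)$.

The covariance is $c_0^2(\mathbf I+(1-p)\theta\theta^\top)$. Since $p=1$ or $r=1$, this is at most $\mathbf I$ with probability at least $0.99$. So Lemma 2.2 applies to $\hat\theta=\hat\mu/(c_0\sqrt p)$.

When $b_a=0$, the output is independent of $g_a$. Lemma 2.1, with $\omega=\theta$, $X_a=(b_a,g_a)$ and $\Phi=b_a\langle u,g_a\rangle$, therefore gives $\mathbb E\langle U,g_a\rangle\le4p\varepsilon$. Hence $d/(5000r)\le4Np\varepsilon$. Now use $pr\le pr^2=\gamma^2/c_0^2$. ∎

## C The analysis of the filter

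The maximizer in (1) is positive definite, since the entropy has infinite inward slope at the boundary. With $\Sigma=\frac1N\sum_aw_ay_ay_a^\top$, the first-order condition is
$$Y=e^{\Sigma/\tau}/\operatorname{Tr}e^{\Sigma/\tau}. \tag{5}$$
We also use the bound $t\,w(t)\le B$ for $t\ge0$.

Let $G$ be any $\kappa$-regular set of size $k$, and let $J=\{y\in G:y^\top Yy>B\}$. Since $\operatorname{Tr}Y=1$, regularity gives $B|J|/k\le\kappa+B|J|/(2k)$. Thus
$$\frac{|J|}k\le\frac{2\kappa}B,\qquad\Big\|\frac1k\sum_{y\in J}yy^\top\Big\|\le2\kappa. \tag{6}$$

### C.1 Proof of Lemma 3.2

By (6), at most an $\alpha'+2\kappa/B\le2\eta$ fraction of $S$ has weight below one. This proves part 1.

Assign weight zero to the points of $G$ that were replaced. At most a $2\eta$ fraction of $G$ then has weight below one, so
$$\big\|\operatorname{avg}_G(1-w)yy^\top\big\|\le\kappa+\eta B\le2\eta B. \tag{7}$$
Split $\Sigma=\Sigma_{\rm good}+\Sigma_{\rm bad}$ into the contributions of retained points and replacements. By (7) and regularity, $\Sigma_{\rm good}\succeq(1-3\eta B)\mathbf I$. By (5),
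$$\|\Sigma\|\le\tau\log\operatorname{Tr}e^{\Sigma/\tau}
=\langle Y,\Sigma\rangle-\tau\operatorname{Tr}(Y\log Y)
\le1+\kappa+\alpha'B+\tau\log d\le1+2\eta B.$$
Hence $\|\Sigma_{\rm bad}\|\le5\eta B$. In part 2, the retained points contribute at most $\kappa+2\eta B\le3\eta B$. Adding the two bounds proves part 2.

For part 3, apply Cauchy–Schwarz separately to the lost weight and to the replacements:
$$\|f(S)-\operatorname{avg}_Gy\|\le\sqrt{2\eta\cdot2\eta B}+\sqrt{\eta\cdot5\eta B}\le5\eta\sqrt B.\qquad∎$$

### C.2 Proof of Lemma 3.3

Primes denote quantities computed from $S'$.

**The differing batch.** Let $A=\operatorname{avg}wyy^\top$ over this batch of $S$, and put $M=A-\mathbf I$. By (6), $\|M\|\le3\kappa_1$. We claim that
$$\|M\sqrt Y\|_F\le3s\sqrt B. \tag{8}$$
If $\kappa_1\le B$, this follows from the bound on $\|M\|$. Otherwise, use $M^2\preceq(1+\kappa_1)A+\mathbf I$ and $\langle Y,A\rangle\le B$. They give $\langle Y,M^2\rangle\le3\kappa_1B$, which also implies (8).

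Let $H=\sqrt Y-\sqrt{Y'}$ and $h=\|H\|_F$. Since $Y-Y'=\sqrt YH+H\sqrt Y-H^2$,
$$|\langle Y-Y',M\rangle|\le6s\sqrt B\,h+3\kappa_1h^2. \tag{9}$$
By symmetry the same bound holds for $M'$.

**The other weights.** Sums over $a$ below range over the shared batches. Put $t_a=y_a^\top Yy_a$ and
$$Q=\frac1N\sum_a|t_a-t_a'|\,|w_a-w_a'|.$$
Take logarithms in (5) for both datasets, subtract, and pair with the traceless matrix $Y-Y'$. As $w$ is nonincreasing,
$$\tau\langle Y-Y',\log Y-\log Y'\rangle+Q=\frac1n\langle Y-Y',M-M'\rangle. \tag{10}$$

For positive numbers $x,y$,
$$(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2. \tag{11}$$
Apply (11) to each pair of eigenvalues of $Y$ and $Y'$, weighted by the squared inner product of their eigenvectors. This gives $\langle Y-Y',\log Y-\log Y'\rangle\ge4h^2$. Combining (9), (10) and $n\tau\ge2\kappa_1$,
$$Q\le\frac{12s\sqrt B}n\,h-\tau h^2\le\frac{36s^2B}{n^2\tau}.$$
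The function $\log w$ is $(1/B)$-Lipschitz. A second use of (11) therefore gives
$$\frac1N\sum_a\big(\sqrt{w_a}-\sqrt{w_a'}\big)^2\le\frac Q{4B}\le\frac{9s^2}{n^2\tau}.$$

**The mean.** By part 1 of Lemma 3.2, the set $J$ of shared points with $w_a\ne w_a'$ has size at most $4\eta N$. Cauchy–Schwarz and part 2 give
$$\Big\|\frac1N\sum_a(w_a-w_a')y_a\Big\|
\le\frac{3s}{n\sqrt\tau}\Big\|\frac2N\sum_{a\in J}(w_a+w_a')y_ay_a^\top\Big\|^{1/2}
\le\frac{3s}n\sqrt{\frac{32\eta B}\tau}
\le\frac{17s\sqrt{\log(ed)}}n.$$
For either version of the differing batch, (6) gives
$$\|\operatorname{avg}wy\|\le\rho+\sqrt{\min\{1,2\kappa_1/B\}\cdot2\kappa_1}\le\rho+2s.$$
Adding the resulting contribution of $2(\rho+2s)/n$ completes the proof. ∎

## D The estimator and the proof of Theorem 5

### D.1 Proof of Lemma 1.2

Call a dataset *unstable* if it has a neighbor on which $F$ differs by more than $\Delta$. Add $\mathrm{Lap}(2/\varepsilon')$ noise to the distance from $S$ to the unstable datasets. Refuse to answer unless the result exceeds $2\log(1/\delta')/\varepsilon'$. Otherwise release $F(S)+\mathcal N(0,\sigma^2\mathbf I)$, where $\sigma=2\Delta\sqrt{2\log(2.5/\delta')}/\varepsilon'$.

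For neighbors whose values differ by at most $\Delta$, privacy follows by composing the Laplace and Gaussian mechanisms. Any other two neighbors are both unstable, and each passes the test with probability $\delta'/2$.

Under the hypothesis of the lemma, the distance exceeds $T$, so the test fails with probability at most $\delta'/2$. Except with probability $\delta'/2$, the Gaussian noise has norm at most $\sigma(\sqrt d+\sqrt{2\log(2/\delta')})\le C\Delta T\sqrt d$. ∎

### D.2 A guarantee for good data

Fix $D\ge d$, $\ell\ge1$ and $\gamma_0\ge0$, and write $\rho_k=\sqrt{D/k}$. A set of $k$ points is *good around $\mu$* if the vectors $v=x-\mu$ satisfy, for every subset $J$,
$$\|\operatorname{avg}v\|\le\gamma_0+\rho_k,\qquad
\|\operatorname{avg}vv^\top-\mathbf I\|\le\gamma_0^2+\rho_k+\rho_k^2,\qquad
\Big\|\frac1k\sum_Jvv^\top\Big\|\le\gamma_0^2+\rho_k^2+\frac{\ell|J|}k .$$

**Proposition D.1.** *Let $\alpha\le\alpha_0=10^{-5}$ and $n\ge n_0=\lceil C\log(1/\delta)/\varepsilon\rceil$. There is an $(\varepsilon,\delta)$-DP estimator with the following guarantee. Suppose its input differs in at most $\alpha N$ samples from a dataset $G$, where $G$ and each of its batches are good around $\mu$. Then, with probability at least $1-\delta$,*
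$$\|\hat\mu-\mu\|=\widetilde O\Big((\gamma_0+\alpha\sqrt\ell)\Big(1+\frac{\sqrt D}{n\varepsilon}\Big)+\sqrt{\frac DN}+\frac D{n\varepsilon\sqrt m}\Big).$$

*Proof.* We make one call to PTR with parameters $(\varepsilon/2,\delta/2)$. We then make at most $K=\lceil\log_2n\rceil$ calls with parameters $(\varepsilon/(2K),\delta/(2K))$. If any call refuses, so does the estimator. Composition gives privacy on every input, and the failure probabilities sum to at most $\delta$.

Let $T_0\le T$ be the parameters of Lemma 1.2 for these two kinds of call. For a sufficiently large constant $C_1$, put
$$\Lambda=C_1T\sqrt{D\log(ed)}/n=\widetilde O\big(\sqrt D/(n\varepsilon)\big).$$

**Stage 1: local estimates.** For each batch, choose a point $\mu_i$ around which the batch can be made good by changing at most $10\alpha m$ samples. Set $\mu_i=0$ if there is none.

At least $0.9n$ batches have at most $10\alpha m$ corruptions. For such a batch, the good sets around $\mu$ and $\mu_i$ share all but a fraction $a\le20\alpha$ of their points. By goodness and Cauchy–Schwarz, the shared points satisfy
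$$\Big\|\frac1m\sum_{\rm shared}(x-\mu)\Big\|
\le\gamma_0+\rho_m+\sqrt{a(\gamma_0^2+\rho_m^2+\ell a)}
\le2(\gamma_0+\rho_m)+a\sqrt\ell.$$
The same holds with $\mu_i$ in place of $\mu$. Subtracting and using $1-a\ge1/2$,
$$\|\mu_i-\mu\|\le r_0:=8(\gamma_0+\rho_m)+80\alpha\sqrt\ell.$$

Define
$$\omega_i=\Big(\frac{|\{j:\|\mu_i-\mu_j\|\le2r_0\}|}n-\frac12\Big)_+,\qquad
F_0=\frac{\sum_i\omega_i\mu_i}{\sum_i\omega_i},$$
with $F_0=0$ if the denominator vanishes.

Since $T_0+1\le n/10$, every dataset within distance $T_0+1$ of the input has at least $0.8n$ local estimates within $r_0$ of $\mu$. On such datasets $\sum_i\omega_i\ge0.24n$, and every estimate with positive weight is within $3r_0$ of $\mu$. Changing one batch changes each other weight by at most $1/n$. Thus, between neighbors in this region, $\sum_i\omega_i(\mu_i-\mu)$ changes by $O(r_0)$ and $\sum_i\omega_i$ changes by $O(1)$. So $F_0$ changes by at most $Cr_0/n$.

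The call $\mathrm{PTR}(F_0,Cr_0/n)$ therefore returns a point within $(3+\Lambda)r_0$ of $\mu$. If $\Lambda>1/20$, this error is $O(\Lambda r_0)$, which has the required form, and we stop.

**Stage 2: halving the error.** Now assume $\Lambda\le1/20$, so that $2(T+1)\le n$. Put
$$R_*=4\big(\gamma_0+4\rho_N+20\alpha\sqrt\ell+2\Lambda\rho_m\big).$$
Suppose we have a public point $x_0$ and a radius $R\ge R_*$ with $\|x_0-\mu\|\le R$. Set
$$B=4\ell+(600R)^2,\qquad\kappa_k=5R^2+\rho_k+2\rho_k^2,$$
$$\kappa=\kappa_N+\frac{2(T+1)}n\kappa_m,\qquad\eta=2\alpha+\frac\kappa B.$$

Subtract $x_0$ from every sample. Call a batch *admissible* if it is $\kappa_m$-regular and its mean has norm at most $2R+\rho_m$. Replace each batch by an admissible batch that differs from it in the fewest samples, breaking ties by a fixed rule. Let $F$ be $x_0$ plus the filter output $f$ on this repaired dataset. If no admissible batch exists, set $F=x_0$.

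*Validity.* Write $y=(x-\mu)+(\mu-x_0)$. Expanding $yy^\top$, and using $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$ for the subset condition, shows that a good set of size $k$ becomes $\kappa_k$-regular. Hence the batches of $G$ are admissible and $G$ is $\kappa_N$-regular. A batch with $j$ corruptions therefore differs from its clean version in at most $2j$ samples after repair.

Take any dataset within distance $T+1$ of the input. Form $G'$ from the clean batches of unchanged users and the repaired batches of changed users. Each exchange adds at most $2\kappa_m/n$ to either regularity bound, so $G'$ is $\kappa$-regular. The repaired dataset differs from $G'$ in at most $2\alpha N$ samples. It is therefore $\eta$-valid.

*Noise.* Our assumption on $\delta$ gives $T\ge\log(ed)$, so $n\tau\ge n\kappa/\log(ed)\ge2\kappa_m$. Considering the cases $\rho_m\le1$ and $\rho_m>1$ separately,
$$\min\{\kappa_m/\sqrt B,\sqrt{\kappa_m}\}\le3(R+\rho_m).$$
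By Lemma 3.3, we may call PTR with $\Delta=C(R+\rho_m)\sqrt{\log(ed)}/n$. It adds error at most $\Lambda(R+\rho_m)$.

*Bias.* Lemma 3.2, applied with the regular set $G$, gives
$$\|F-\mu\|\le\gamma_0+\rho_N+10\alpha\sqrt B+5\kappa/\sqrt B.$$
Here $10\alpha\sqrt B\le20\alpha\sqrt\ell+0.06R$. Since $\rho_N\le R$ and $\max\{1,\rho_m\}\le\sqrt D$,
$$\kappa\le12R^2+\rho_N+\frac{6(T+1)\sqrt D}n\rho_m.$$
Using $\sqrt B\ge\max\{2,600R\}$, we get $5\kappa/\sqrt B\le0.1R+3\rho_N+\Lambda\rho_m$.

The released point thus has error at most $(0.16+\Lambda)R+R_*/4\le R/2$.

Start from the Stage 1 output with $R=\max\{4r_0,R_*\}$. After each call, use the released point as $x_0$ and replace $R$ by $\max\{R/2,R_*\}$. After $K$ calls the error is at most $\max\{4r_0/n,R_*\}$. This is $O(R_*)$, because $\rho_m/n\le\rho_N$. ∎

### D.3 Sub-Gaussian distributions

We use standard concentration bounds [Ver18]. For $k$ samples under Assumption 1, the centered vectors $v=x-\mu$ satisfy, with probability at least $1-e^{-t}$,
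$$\|\operatorname{avg}v\|\le C\sqrt{\frac{d+t}k},\qquad
\|\operatorname{avg}vv^\top-\mathbf I\|\le C\Big(\sqrt{\frac{d+t}k}+\frac{d+t}k\Big).$$
Apply these to every batch and to the full dataset with $t=\log(100(n+1))$. Apply the second bound also to every nonempty subset $J$, with $t=|J|\log(eN)+5$. A union bound gives
$$\Big\|\sum_Jvv^\top\Big\|\le C\big(d+|J|\log(eN)\big)\quad\text{for all }J.$$

With probability at least $0.98$, the clean dataset and all its batches are therefore good, with $\gamma_0=0$, $D=C(d+\log n)$ and $\ell=C\log(eN)$. Proposition D.1 gives the bound on $\mathcal E_1$.

### D.4 Covariance bounded distributions

**Constant corruption.** First suppose the corrupted fraction is at most $\alpha_0/2$. For the analysis, replace each clean sample with $\|x-\mu\|^2>L:=200d/\alpha_0$ by $\mu$. By Markov's inequality, applied twice, this changes at most an $\alpha_0/2$ fraction with probability at least $0.99$. The input is then an $\alpha_0$-corruption of the modified dataset.

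The matrix Chernoff bound [Tro12] states the following. For independent positive semidefinite $d\times d$ matrices $A_j$ of norm at most $L$,
$$\mathbb P\Big(\Big\|\sum_jA_j\Big\|\ge t\Big)\le d\,2^{-t/L}
\qquad\text{whenever }t\ge6\Big\|\sum_j\mathbb EA_j\Big\|.$$
Put $D=L\log_2(100d(n+1))$. With probability at least $0.99$, the modified dataset and each of its batches satisfy $\|\operatorname{avg}vv^\top\|\le6+\rho_k^2$. They are therefore good with $\gamma_0=3$ and $\ell=1$. Proposition D.1 gives error
$$\widetilde O\Big(1+\sqrt{\frac dN}+\frac{\sqrt d}{n\varepsilon}+\frac d{n\varepsilon\sqrt m}\Big). \tag{12}$$

For general $\alpha\le c_1:=\alpha_0/4$, we average disjoint buckets of $b$ samples and multiply by $\sqrt b$. This preserves Assumption 2. We apply (12) to the new data and divide the answer by $\sqrt b$.

**The case $\alpha m\ge c_1$.** Let $b=\lfloor c_1/\alpha\rfloor$, and form $\lfloor m/b\rfloor\ge m/(2b)$ buckets within each batch. At most a $2\alpha b\le\alpha_0/2$ fraction of the buckets is corrupted. The error is
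$$\widetilde O\Big(\sqrt\alpha+\sqrt{\frac dN}+\frac{\sqrt{\alpha d}}{n\varepsilon}+\frac d{n\varepsilon\sqrt m}\Big).$$

**The case $\alpha m<c_1$.** Let
$$j=\max\Big\{1,\Big\lfloor\min\Big(\frac{c_1}{\alpha m},\frac n{dn_0}\Big)\Big\rfloor\Big\}.$$
Merge each group of $j$ users into one bucket of size $b=jm$, and treat that bucket as a user with one sample. Neighbors remain neighbors, and at least $n_0$ users remain. The corrupted fraction is at most $2\alpha mj\le\alpha_0/2$. The error is
$$\widetilde O\Big(\frac1{\sqrt{jm}}+\sqrt{\frac dN}+\frac{d\sqrt j}{n\varepsilon\sqrt m}\Big).$$
By the choice of $j$, the first term is $\widetilde O(\sqrt\alpha+\sqrt{d/(N\varepsilon)})$. Since $j\le\max\{1,n\varepsilon/d\}$, the last term is at most $d/(n\varepsilon\sqrt m)+\sqrt{d/(N\varepsilon)}$. Both cases give the stated bound on $\mathcal E_2$. ∎
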